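# Separating Interactions from Main Effects by Sorting: Analysis of Variance on Rank Blocks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor correlation coefficients estimate the variance explained by a set of predictors without a model. When the predictors are dependent, these explained variances do not determine how much is due to interaction. We show that sorting and ordinary analysis of variance supply the missing quantity. Sort the sample by each of the M predictors, cut each list into blocks of k points, and compute the adjusted R² of the additive model in the M block factors.

For every fixed k > M, this statistic converges to the share of variance explained by the best additive function. The response needs only a finite variance. The predictors need continuous marginals and a positive copula density, with square-integrable bivariate margins if M ≥ 3.

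We also prove a root-N normal limit, centered at the true value and with an explicit variance. This requires a copula density bounded above and below, bounded conditional moments, main effects of finite p-variation for some p < 4, and a sufficiently large fixed k. Neither the interaction nor the density needs any smoothness. If k grows slowly, the statistic is efficient. For bounded predictors, subtracting it from the neighbor correlation coefficient gives a coefficient of interaction that remains valid under dependence.

## Introduction

Once an association among several variables has been found, the next question is whether they act separately or jointly. Let $(\mathbf x_{(i)},y_{(i)})$, $1\le i\le N$, be independent copies of $(\mathbf x,y)\in\mathbb R^M\times\mathbb R$, where $M\ge2$ and $0<\mathrm{Var}(y)<\infty$. Write

$$y=f(\mathbf x)+e=g(\mathbf x)+h(\mathbf x)+e. \tag{1}$$

Here $f=E(y|\mathbf x)$, and $g$ is the projection of $y$ on $\mathcal H$, the $L^2$ closure of the sums $\sum_a g_a(x_a)$ with square-integrable terms. Thus $g$ collects the main effects and $h$ is the interaction. Put

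$$r=y-g,\qquad \tau=Er^2,\qquad R^2_{\rm add}=1-\frac{\tau}{\mathrm{Var}(y)},\qquad \theta=\frac{Eh^2}{\mathrm{Var}(y)}.$$

Zhang (2020) estimated $R^2=\mathrm{Var}(f)/\mathrm{Var}(y)$ by the neighbor correlation coefficient (*nCor*), the correlation of consecutive responses along a short route through the sample. To measure the interaction of two predictors, he subtracted their separate *nCor* scores from their joint score. This targets $\theta$ for independent predictors. For dependent predictors, no function of the three limiting scores can do so (Example 1). What is missing is an equally simple estimator of $R^2_{\rm add}$.

Much is known about a single ordering or a single neighbor graph (Devroye et al. 2018; Chatterjee 2021; Azadkia and Chatterjee 2021; Lin and Han 2022). The closest antecedents of our statistic use rank blocks in one variable. Hsing and Carroll (1992) and Zhu and Ng (1995) studied blocks of fixed size. Ngou et al. (2026) use slowly growing blocks to estimate Chatterjee's measure efficiently. With one ordering the blocks are disjoint, so overlapping effects never have to be separated.

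Other methods first estimate regression functions (Breiman and Friedman 1985; Stone 1994; Dette and von Lieres und Wilkau 2001). The general theory of cross-fitted explained variance asks for a regression error $o_P(N^{-1/4})$ (Williamson et al. 2023; Dette and Han 2026). Over univariate Hölder classes this needs an exponent above 1/2. For functionals of a conditional mean, higher-order corrections and double cross-fitting lower the threshold to 1/4 (Liu et al. 2017; Newey and Robins 2018; McClean et al. 2024).

None of these results covers a least squares fit with about $MN/k$ parameters and an omitted interaction. The theory of regression with proportionally many covariates assumes that the conditional mean is correctly specified, or nearly so (Cattaneo, Jansson, and Newey 2018; Kline, Saggio, and Sølvsten 2020). In our problem the omitted term $h(\mathbf x)$ does not vanish, and it is a function of the same data that determine the blocks.

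We show that the classical degrees-of-freedom correction is nevertheless the right one. Under the conditions stated below:

(i) It gives a consistent estimator of $R^2_{\rm add}$ for every block size $M<k=o(N)$, with no smoothness assumption.

(ii) For sufficiently large fixed $k$, it gives a centered root-$N$ normal limit. The main effects may have jumps, or Hölder exponent just above 1/4, and the interaction need not be continuous anywhere.

(iii) Together with *nCor*, it gives a consistent coefficient of interaction. For $M\le3$ and Lipschitz $f$, this coefficient also has a normal limit.

To our knowledge, (i) and (ii) are new for every $M\ge2$. The next section treats the additive coefficient, and the following one treats interaction. Examples and a conclusion follow. All proofs are in the supplementary material.

## Additive neighbor correlation coefficient (*aCor*)

### *aCor* and its consistency

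Assume that $k>M$ divides $N$. Otherwise, discard fewer than $k$ observations. The *$a$-blocks* are the groups of points whose ranks in $x_a$ are $1,\dots,k$, then $k+1,\dots,2k$, and so on. Let $P_a$ be the matrix that averages within $a$-blocks. Let $Q$ be the orthogonal projection on the vectors that sum to zero on every block. Then $y^\top Qy$ is the residual sum of squares of the additive analysis of variance.

**Definition 1.** *With $s_y^2$ the sample variance of $y$,*

$$\hat\tau=\frac{y^\top Qy}{N-1-M(N/k-1)},\qquad aCor=1-\frac{\hat\tau}{s_y^2}. \tag{2}$$

The predictors enter only through their $M$ sorting permutations.

**Condition A.** *The marginals of $\mathbf x$ are continuous, and its copula has a density $c$ that is positive almost everywhere. If $M\ge3$, the bivariate copula densities are square integrable.*

Every nonsingular Gaussian copula qualifies.

**Lemma 1.** *Under Condition A, for fixed $k>M$, $Q_{11}\to1-M/k$ in probability.*

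**Theorem 1.** *Under Condition A, if $M<k=o(N)$, then $E|\hat\tau-\tau|\to0$ and $aCor\to R^2_{\rm add}$ in probability. In particular, this holds for every fixed $k>M$.*

### Limit distribution of *aCor*

The $p$-variation of a function $\varphi$ is the supremum of $(\sum_j|\varphi(t_{j+1})-\varphi(t_j)|^p)^{1/p}$ over increasing sequences. It is finite with $p=1$ for bounded monotone functions, and with $p=1/s$ for $s$-Hölder functions on a bounded interval.

**Condition B.** *The marginals of $\mathbf x$ are continuous, and the copula density satisfies $1/D\le c\le D$. For every $m$, $E(|y|^m|\mathbf x)$ is bounded. Finally, $g=\sum_ag_a(x_a)$, where each $g_a$ has finite $p$-variation for some $p<4$.*

A *word* is a sequence $w=a_1\cdots a_j$ in $\{1,\dots,M\}$ whose adjacent letters differ. Its length is $|w|=j$. A *$w$-path* is a sequence of distinct points $i_0,\dots,i_j$ such that $i_{l-1}$ and $i_l$ share an $a_l$-block for each $l$. Put $\eta=1/(k-1)$ and $E_a=E(\cdot|x_a)$. For nonempty $w$, define

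$$S_w=\sum_{w\text{-paths}}r_{i_0}r_{i_j},\qquad \mu_w=E\big[r^2\,E_{a_1}\cdots E_{a_j}(r^2)\big].$$

**Lemma 2.** *There are constants $C$ and $k_0>4C+1$, depending only on $M$ and $D$, with the following property. Under Condition B, if $k_0\le k\le\log N$, then for each fixed $J\ge0$,*

$$N\hat\tau=\sum_ir_i^2+\sum_{1\le|w|\le J}(-\eta)^{|w|}S_w+\rho_J+o_P(\sqrt N). \tag{3}$$

*Here $E|\rho_J|=O\big(\sqrt N(C\eta)^{(J+1)/2}+N^{1/5}\big)$, uniformly in $J$.*

**Theorem 2.** *Assume Condition B and fix $k\ge k_0$. Then $\sqrt N(aCor-R^2_{\rm add})$ converges to a centered normal law with variance*

$$\frac{\mathrm{Var}\big(r^2-(1-R^2_{\rm add})(y-Ey)^2\big)+\Omega_k}{\mathrm{Var}(y)^2},\qquad \Omega_k=2\sum_{|w|\ge1}\frac{\mu_w}{(k-1)^{|w|}}. \tag{4}$$

*If instead $k\to\infty$ and $k\le\log N$, the same holds with $\Omega_k$ replaced by zero.*

**Remark 1.** The second limit is efficient in the nonparametric model. Indeed, let $dP_t=(1+ts)dP$ with $s$ bounded and centered. The space $\mathcal H$ is unchanged, and the projection of $r$ on it under $P_t$ has norm $O(t)$. Hence $\tau(P_t)=E_tr^2+O(t^2)$, so the gradient of $\tau$ is $r^2-\tau$. The quotient rule gives (4) without $\Omega_k$. The choice $k=\lfloor\log N\rfloor$ therefore attains the bound without knowledge of $D$ or $p$.

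## A coefficient of interaction for dependent predictors

We compute *nCor* along the route used by Zhang (2020), which moves at each step to the nearest unvisited point.

**Definition 2.** *The corrected coefficient of interaction is $COI^*=nCor-aCor$.*

**Theorem 3.** *Let $\mathbf x$ be bounded.*

*(i) Under the assumptions of Theorem 1, $COI^*\to\theta$ in probability. Moreover, $\theta=0$ if and only if $f$ is almost surely a sum of functions of single predictors.*

*(ii) Under the assumptions of Theorem 2, suppose also that $M\le3$ and $f$ is Lipschitz. Put $\sigma^2(\mathbf x)=\mathrm{Var}(y|\mathbf x)$. Then $\sqrt N(COI^*-\theta)$ converges to a centered normal law with variance*

$$\frac{\mathrm{Var}\big(r^2-e^2-\theta(y-Ey)^2\big)+E\sigma^4(\mathbf x)+\Omega_k}{\mathrm{Var}(y)^2}, \tag{5}$$

*where $\Omega_k$ is again replaced by zero if $k\to\infty$.*

**Remark 2.** In part (ii), fix $k$ and suppose that there is no interaction and that $\sigma^2$ is a positive constant. Then $r=e$ and $\Omega_k=2\sigma^4M/(k-M)$, so

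$$\frac{\sqrt N\,COI^*}{1-aCor}\ \Rightarrow\ \mathcal N\Big(0,\frac{k+M}{k-M}\Big).$$

This null law does not involve the main effects, the noise distribution or the copula.

## Examples

**Example 1.** Let $x_1,x_2$ be standard normal. In a first model, they have correlation $-1/2$ and $y=x_1+x_2$. In a second, they are independent and $y=(x_1+x_2)/2+x_1x_2/\sqrt2$.

In both models each predictor alone explains 1/4 of the variance, and the pair explains all of it. Subtraction therefore reports an interaction of 1/2 in both. The true values of $\theta$ are 0 and 1/2. By Theorem 1, blocks of three points distinguish the models: *aCor* tends to 1 in the first and to 1/2 in the second.

**Example 2.** Some restriction on the copula is necessary. With probability 1/2, let $\mathbf x$ be uniform on $[0,1/2]^2$ and $y=0$. Otherwise, let $x_1=x_2$ be uniform on $[1/2,1]$, and let $y$ be an independent random sign. Then $R^2_{\rm add}=0$. On the diagonal the two block systems coincide, so $y^\top Qy/N\to(1-1/k)/2$. Hence $aCor\to-1/(k-2)$ for fixed $k$.

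## Conclusion

Under Condition A, sorting and blocks of fixed size suffice to recover the total strength of the main effects of dependent predictors. Under Condition B, sufficiently large fixed blocks give the parametric rate, and (4) is the exact price of keeping them bounded.

The results separate main effects from all interactions taken together, but do not separate interactions of different orders. We have not shown that the normal limit holds for every $k>M$, and we make no claim about small samples.

## Supplementary material

Switchings, non-backtracking walks and the separation of large from small coordinates are borrowed from the theory of random regular graphs (Friedman, Kahn, and Szemerédi 1989; Wormald 1999). An additional difficulty here is that moving one observation can alter a positive fraction of all blocks. Lemma 5 deals with this.

### Preliminaries

We transform each predictor to be uniform on $[0,1]$, except when discussing the route. This changes neither the blocks nor $\mathcal H$, and does not increase $p$-variation. Functions are identified with their vectors of sample values, and $|\cdot|$ is the Euclidean norm. Note that $E_ar=0$ for every $a$.

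The *incidence graph* joins each point to its $M$ blocks. The matrix $B_a=(1+\eta)P_a-\eta I$ averages over the other members of an $a$-block. It satisfies

$$B_a^2=(1-\eta)B_a+\eta I,\qquad P_aB_a=P_a,\qquad QB_a=-\eta Q. \tag{6}$$

Put $B_w=B_{a_1}\cdots B_{a_j}$, with $B_\emptyset=I$. For $\ell\ge1$, let

$$T_\ell=\sum_{|w|\le\ell}(-1)^{|w|}B_w,\qquad \kappa_\ell=\sum_{|w|\le\ell}\eta^{|w|}.$$

The matrix $T_\ell$ is symmetric. There are $M(M-1)^{j-1}$ words of length $j$, so $\kappa_\ell\uparrow k/(k-M)$. By (6),

$$QT_\ell=\kappa_\ell Q,\qquad P_aT_\ell=(-1)^\ell P_a\sum_{|w|=\ell,\ a_1\ne a}B_w. \tag{7}$$

For the second identity, cancel each shorter word $w$ not beginning with $a$ against $aw$.

If $\varphi(x_a)$ has $p$-variation $V$ with $p\ge2$, Hölder's inequality gives

$$|(I-P_a)\varphi|^2\le k\sum_{a\text{-blocks}}(\operatorname{osc}\varphi)^2\le V^2N(k/N)^{2/p}. \tag{8}$$

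Lipschitz functions are dense in $L^2$, and $Q=Q(I-P_a)$. So, when $k=o(N)$,

$$E|(I-P_a)\varphi|^2=o(N)\ \text{ for all }\varphi(x_a)\in L^2,\qquad E|Qg|^2=o(N). \tag{9}$$

**Lemma 3.** *Under Condition A, a function $\psi(\mathbf x)\in L^2$ lies in $\mathcal H$ if and only if $\psi=\sum_a\psi_a(x_a)$ almost surely, with measurable $\psi_a$.*

*Proof.* Let $\mathbf x^a$ be $\mathbf x$ with its $a$th coordinate taken from $\mathbf x'$. By Fubini's theorem and $c>0$, additivity is equivalent to

$$\psi(\mathbf x')-\psi(\mathbf x)=\sum_a[\psi(\mathbf x^a)-\psi(\mathbf x)]\quad\text{for almost every }(\mathbf x,\mathbf x').$$

This identity survives almost-everywhere limits, so members of $\mathcal H$ are additive.

Conversely, let $\psi$ be additive. If $M=2$, clip both components to $[-t,t]$. The clipped sum is bounded in modulus by $|\psi|$ and converges to $\psi$, so $\psi\in\mathcal H$.

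If $M\ge3$, put $G(t)=\sum_aP(|\psi_a|>t)$. For $a\ne b$, Cauchy–Schwarz and square integrability of the bivariate density give $P(|\psi_a|>t,|\psi_b|>t)\le o(1)G(t)$ as $t\to\infty$. If $|\psi_a|>Mt$, then $|\psi|>t$ or some other $|\psi_b|>t$. Hence, for large $t$,

$$G(Mt)\le MP(|\psi|>t)+G(t)/(2M^2).$$

Multiply by $t$, integrate up to a finite limit, and absorb the last term on the left. This gives $\int tG(t)\,dt<\infty$, so every $\psi_a$ is square integrable. ∎

### Proof of Lemma 1

Call a point exceptional if $c(\mathbf x_{(i)})>K$, or if one of its blocks spans an interval longer than $K/N$. The expected fraction of exceptional points is at most $P(c(\mathbf x)>K)+Mk/K$.

A cycle of the incidence graph through $j$ unexceptional points forces $j$ disjoint pairs of coordinates to be within $K/N$. The expected number of such cycles is at most $(MNK)^j(2K/N)^j=O(1)$. Degrees are bounded and $K$ is arbitrary. So, for each fixed radius, all but $o_P(N)$ points have a neighborhood that is a tree.

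Let $i$ be such a point, for radius $2\ell$, and let $\delta_i$ be its coordinate vector. Each $B_w\delta_i$ with $|w|\le\ell$ has $\eta^{-|w|}$ entries equal to $\eta^{|w|}$, and these vectors have disjoint supports. Thus $|T_\ell\delta_i|^2=\kappa_\ell$, and (7) gives

$$Q_{ii}=\kappa_\ell^{-2}|QT_\ell\delta_i|^2\le1/\kappa_\ell.$$

Letting $\ell\to\infty$ yields $E(Q_{11}-1+M/k)_+\to0$. There are $MN/k$ blocks, so also $EQ_{11}=E\operatorname{tr}Q/N\ge1-M/k$. The two bounds prove the lemma. ∎

### Proof of Theorem 1

Passing to subsequences, assume that $k$ is fixed or tends to infinity, and put $\nu=\lim(1-M/k)>0$. Then $Q_{11}\to\nu$ in probability, by Lemma 1 in the first case and by the trace bound in the second. Exchangeability gives $EQ_{12}^2\le1/(N-1)$. Hence, with $S=\{1,2\}$, $Q_{SS}\to\nu I$ in probability.

*Removing two rows.* Keep the blocks, and fit $r$ on the rows $3,\dots,N$ by minimum-norm least squares. Let $\hat r$ be the resulting predictions on all rows. Put $u=r-\hat r$, and let $u^\circ$ be $u$ with its first two entries set to zero. The normal equations give $Qu^\circ=u^\circ$. Since $Qr=Qu$,

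$$(Qr)_S=Q_{SS}u_S,\qquad r^\top Qr=|u^\circ|^2+u_S^\top Q_{SS}u_S.$$

We have $E(Qr)_1^2\le\tau$, so $u_S=O_P(1)$. Define

$$Z_N=r^\top Qr/N-\nu\tau,\qquad \xi_N=\big(r_1-(Qr)_1/\nu\big)\tanh Z_N.$$

The sequence $\xi_N$ is bounded in $L^2$, and

$$\xi_N=\hat r_1\tanh\big(|u^\circ|^2/N-\nu\tau\big)+o_P(1). \tag{10}$$

*Exchanging coordinates.* Realize the data as an infinite sequence $z_i=(\mathbf x_{(i)},\omega_i)$, where $y_{(i)}$ is a function of $z_i$ and $\omega_i$ is an independent uniform variable. Let $\pi$ exchange $z_1$ and $z_2$. Let $\pi_a$ exchange only their $a$th predictors. These maps preserve null sets because $c>0$, so they preserve convergence in probability.

None of the maps changes the ranks of the other points. They therefore leave the fitted block coefficients and $u^\circ$ unchanged. Since $\hat r_1$ is a sum of one coefficient for each predictor, (10) implies

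$$\xi_N\circ\pi-\xi_N-\sum_a(\xi_N\circ\pi_a-\xi_N)=o_P(1). \tag{11}$$

*Passing to the limit.* Let $\xi$ be any weak $L^2$ limit point of $\xi_N$. It is invariant under finite permutations of $z_2,z_3,\dots$. By the Hewitt–Savage law, $\xi=\psi(z_1)$ for some $\psi\in L^2$.

Consider the event that $c$ lies in $[1/K,K]$ at every point formed by mixing coordinates of $\mathbf x_{(1)}$ and $\mathbf x_{(2)}$. It is invariant under the maps, and on it composition with each map is a bounded operator on $L^2$. A sequence that is bounded in $L^2$ and tends to zero in probability tends weakly to zero. Letting $K\to\infty$, we obtain from (11)

$$\psi(z_2)-\psi(z_1)=\sum_a[\xi\circ\pi_a-\psi(z_1)]\quad\text{almost surely}.$$

Fix a typical $z_1$. The $a$th summand then depends only on $x_{(2),a}$. By Lemma 3, $\psi\in\mathcal H$, and so $E(r_1\xi)=0$.

This holds for every weak limit point, so $E(r_1\xi_N)\to0$. By symmetry and the law of large numbers,

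$$E(r_1\xi_N)=E\Big[\Big(\frac{|r|^2}N-\frac{r^\top Qr}{\nu N}\Big)\tanh Z_N\Big]=-\frac1\nu E(Z_N\tanh Z_N)+o(1).$$

Hence $E|Z_N|\to0$. Finally, (9) and Cauchy–Schwarz give $E|y^\top Qy-r^\top Qr|=o(N)$. The theorem follows. ∎

### Estimates under Condition B

From now on, assume Condition B with $2\le p<4$, and let $k\le\log N$. The letter $C$ denotes constants depending only on $M$ and $D$. Constants hidden in $\lesssim$ may also depend on the law. Put $L=\log N$.

**Lemma 4.** *Condition on all predictors other than $x_a$, on the order statistics of $x_a$, and on the $a$-ranks of at most $N/2$ points. A further specified point then has any specified unused $a$-rank with probability at most $2D^4/N$.*

*Proof.* Each assignment has weight proportional to $\prod_ic(\mathbf x_{(i)})$. Exchanging the occupants of two unused ranks changes this weight by a factor at most $D^4$. So the probabilities of the at least $N/2$ unused ranks are within a factor $D^4$ of each other. ∎

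A *pattern* on the points $1,\dots,v$ is a list of requirements of the form "$i$ and $i'$ share an $a$-block". Let $\Gamma$ be the event that they all hold. For each $a$, the requirements generate equivalence classes, and those with at least two points are the *$a$-classes*. Put $d=\sum_{\rm classes}(\text{size}-1)$.

The graph of the pattern joins points to their classes. It has $v-d$ more vertices than edges. Given bounded functions $\varphi_i(\mathbf x)$, call a point $i$ *loose* in either of these cases:

- it lies in no class, and $E\varphi_i=0$;
- it lies in exactly one class, an $a$-class, and $E_a\varphi_i=0$.

**Lemma 5.** *Fix $q\ge0$. For large $N$, every pattern with $v\le5L$ points, of which at least $q$ are loose, satisfies*

$$\Big|E\Big[1_\Gamma\prod_{i\le v}\varphi_i(\mathbf x_{(i)})\Big]\Big|\le\Big(\frac{C(k+q)}N\Big)^d\Big(\frac{L^9}N\Big)^q\prod_i\|\varphi_i\|_\infty.$$

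*Proof.* Let $\Gamma^*$ be the event that the ranks of each required pair differ by at most $k+q$. Expose the ranks along a spanning tree of each class. Lemma 4 gives $P(\Gamma^*)\le(C(k+q)/N)^d$. This settles $q=0$.

Otherwise, select $q$ loose points. Call a coordinate $x_{(i),a}$ *bound* if $i$ lies in an $a$-class. For a selected point $i$, let $u_i$ collect its other coordinates. Condition on all coordinates of the $v$ points except the $u_i$. Let $\Psi(u)$ be the conditional probability of $\Gamma$ when the $u_i$ are also given. Moving the $u_i$ changes each required rank difference by at most $q$. So $\sup_u\Psi(u)$ is at most the conditional probability of $\Gamma^*$.

Put $\varrho=L^7/N$. On axis $a$, remove the intervals of radius $\varrho$ around the bound coordinates. Call the remaining components of length at least $\varrho$ *gaps*. Let $W_a$ be the complement of the gaps, which has length at most $4v\varrho$. Call $u_i$ *clear* if all its coordinates lie in gaps.

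*Claim: moving one $u_i$ between clear positions changes $\Psi$ by at most $e^{-L^4}$.*

Suppose first that a gap separates some required pair. Then $\Gamma$ forces that gap to contain fewer than $k$ points. The gap has expected count at least $L^7/2$, so a binomial tail bound proves the claim.

Now suppose that no gap separates a required pair. Call a point outside the pattern *far* if all its coordinates lie in gaps. Condition on which points are far, and on the positions of the others. Except with probability $e^{-N/C}$, at least $N/2$ points are far. They are independent, with a common density at least $1/D$ on $\prod_aW_a^c$.

The required rank differences are now fixed. Thus $\Gamma$ depends only on the numbers of sample coordinates in the gaps, modulo $k$. We may omit the last gap on each axis, because its count is determined by the others. Moving $u_i$ between clear positions merely translates this count vector. It suffices to show that the vector is nearly uniform.

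Evaluated at the contribution of one far point, a nontrivial character has the form $\chi(\mathbf x)=\prod_a\chi_a(x_a)$. Some $\chi_a$ equals different $k$th roots of unity on two gaps, and these roots are at least $4/k$ apart. Fix the other coordinates and a unit complex number $\zeta$. On one of the two gaps, $|\chi-\zeta|\ge2/k$. Choosing $\zeta$ with $E\chi=|E\chi|\zeta$ gives

$$1-|E\chi|=\tfrac12E|\chi-\zeta|^2\ge\varrho/(Dk^2).$$

By Fourier inversion, the total variation distance from uniformity is at most $k^{Mv}\exp(-L^5/(2D))$. This proves the claim.

Fix a clear position for each $u_i$, and let $\Delta_i$ subtract from a function its value at that position. The $u_i$ are conditionally independent, and each selected $\varphi_i$ has conditional mean zero. We may therefore replace $\Psi$ by $\prod_i\Delta_i\Psi$ in the expectation.

If some $u_i$ is clear, this mixed difference is at most $2^qe^{-L^4}$ in modulus. Otherwise it is at most $2^q\sup\Psi$. The conditional densities of the $u_i$ are at most $D$, so the second case has conditional probability at most $(4MDv\varrho)^q$. Now average and use the bound on $P(\Gamma^*)$. The exponential term is absorbed because $N^{-d-q}\ge e^{-CL^2}$ for large $N$. ∎

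A *random $w$-walk* starts at a uniform point. At step $l$ it moves to a uniformly chosen other member of its $a_l$-block. Given the sample, each of its positions is uniform. Also, $\varphi^\top B_w\chi$ is $N$ times the mean of $\varphi(\text{start})\chi(\text{end})$.

**Lemma 6.** *For $1\le j=|w|\le2L$,*

$$E|r^\top B_wr-\eta^jS_w|\lesssim L^3,\qquad E|r^\top B_wr|\lesssim C^j\big(\sqrt{N\eta^j}+L^9\big). \tag{12}$$

*If $wa$ is a word and $0\le j=|w|\le L$, then*

$$E|r^\top B_w(I-B_a)g_a|\lesssim C^jL^9+L^2N^{1/4}. \tag{13}$$

*Proof.* Run one walk, or two independent walks, exposing ranks and their occupants only as needed. A *collision* occurs when a newly exposed incidence leads to a point or block already visited, or when the second walk starts at a visited point. By Lemma 4, each of the $O(j+1)$ opportunities for a collision has conditional probability at most $C(j+1)k/N$.

In the explored graph, vertices minus edges equals walks minus collisions. A walk never backtracks in the incidence graph, so it can repeat a point only after a collision. This has probability $O(L^3/N)$. Conditional moments are bounded, and the first bound in (12) follows.

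Next expand $E(\eta^jS_w)^2$ according to which points of the two paths coincide. After conditioning on the predictors, every case is a pattern with $d\le2j$ and at most $N^v$ labelings. There are four types.

1. *The paths are disjoint.* Then $v-d=2$, and the endpoints are loose. Lemma 5 with $q=2$ bounds the contribution by a multiple of $C^jL^{18}$.

2. *The pattern is connected and has a cycle.* The explored graph has the same points and edges as the pattern, and no more blocks than the pattern has classes. So there are at least two collisions. All such patterns together contribute $O(N^2(L^3/N)^2)=O(L^6)$.

3. *The pattern is a tree with a loose point.* Two paths in a tree meet in one segment, so there are at most $2(j+1)^3$ such patterns. Each has $v-d=1$ and contributes $O(C^jL^9)$.

4. *The pattern is a tree without a loose point.* Every leaf must then be an endpoint of both paths. A tree has at least two leaves, so the paths coincide up to direction. Thus $d=j$, and the contribution is $O(N(C\eta)^j)$.

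This proves the second bound in (12).

The quantity in (13) is $N$ times the mean of $r_{i_0}\Delta$ over $wa$-walks, where $\Delta$ is the value of $g_a$ at $i_j$ minus its value at $i_{j+1}$. Walks with a repeated point contribute $O(L^3)$ in mean. Square the remaining sum.

For disjoint paths, expand the two differences. Both starting points are loose in each term. This includes $j=0$, since $E_a(rg_a)=0$. Disjoint paths therefore contribute $O(C^jL^{18})$.

Given the sample and one walk, an independent walk meets it with probability at most $(j+2)^2/N$. By (8), the mean of $\Delta^2$ is $O(\sqrt{k/N})$. Using $2|\Delta\Delta'|\le\Delta^2+\Delta'^2$, intersecting paths contribute $O(L^3\sqrt N)$. This proves (13). ∎

**Lemma 7.** *If $k$ exceeds a constant depending on $M$ and $D$, then with probability tending to one,*

$$|(I-Q)u|^2\le2D\sum_a|P_au|^2\quad\text{for all }u\in\mathbb R^N.$$

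*Proof.* It suffices to prove

$$\Big|\sum_a\varphi_a\Big|^2\ge\frac1{2D}\sum_a|\varphi_a|^2 \tag{14}$$

for vectors $\varphi_a$ that have mean zero and are constant on $a$-blocks. Indeed, (14) persists when a constant is added to $\varphi_1$. We can then write $(I-Q)u=\sum_a\varphi_a$ and apply Cauchy–Schwarz to $|(I-Q)u|^2=\sum_a(P_au)^\top\varphi_a$.

Fix a small $\varepsilon>0$. Use the inner product $\langle u,u'\rangle=u^\top u'/N$ and its norm $\|\cdot\|$.

*Small supports.* For $a\ne b$, regard the $a$-blocks and $b$-blocks as vertices and the points as edges. Choose $0<\delta\le1/6$ with $2^{1+1/\varepsilon}D^4\sqrt\delta\le1$, and let $s=kt/N\le\delta$. By Lemma 4, a given set of $t$ vertices spans at least $\varepsilon kt$ edges with probability at most

$$2^{kt}(2D^4s)^{\varepsilon kt}\le s^{\varepsilon kt/2}.$$

There are at most $(6/s)^t$ such sets. If $\varepsilon k\ge6$, the union bound is at most $\sum_{1\le t\le\delta N/k}(kt/N)^t$, which tends to zero.

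Outside this event, every subgraph on at most $\delta N/k$ vertices has a vertex of degree at most $2\varepsilon k$. Removing such vertices successively orients the edges with outdegrees at most $2\varepsilon k$. Indegrees are at most $k$. Cauchy–Schwarz over the oriented edges gives

$$|\langle u,u'\rangle|\le\sqrt{2\varepsilon}\,(\|u\|^2+\|u'\|^2) \tag{15}$$

whenever $u$ and $u'$ are constant on $a$-blocks and $b$-blocks respectively, and each is supported on at most $\delta N/2$ points.

*Large values.* Normalize so that $\sum_a\|\varphi_a\|^2=1$. Put $K_1=\sqrt{2/\delta}$ and $K=K_1/\varepsilon$. Let $\varphi_a''=\varphi_a1\{|\varphi_a|>K\}$ and $\varphi_a'=\varphi_a-\varphi_a''$. The sample mean of $|\varphi_a''|$ is at most $1/K$.

Let $u$ be $\varphi_b'$ or $\varphi_b''$ with $b\ne a$. Splitting $u$ at height $K_1$ and using (15) gives $|\langle\varphi_a'',u\rangle|\le K_1/K+2\sqrt{2\varepsilon}\le4\sqrt\varepsilon$. Also $\langle\varphi_a'',\varphi_a'\rangle=0$. Hence

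$$\Big\|\sum_a\varphi_a\Big\|^2\ge\Big\|\sum_a\varphi_a'\Big\|^2+\sum_a\|\varphi_a''\|^2-12M^2\sqrt\varepsilon.$$

*Bounded values.* Each $\varphi_a'$ extends to a step function with at most $N/k$ pieces, bounded by $K$. The Rademacher supremum over this class is attained at sequences with values $\pm K$ and fewer than $N/k$ sign changes. There are at most $2(3k)^{N/k}$ of these, so the Rademacher average is $O(K\sqrt{\log k/k})$.

Apply symmetrization, contraction and the bounded differences inequality (Boucheron, Lugosi, and Massart 2013). For $k$ large in terms of $M$, $K$ and $\varepsilon$, the sample and population means of $\varphi_a'$, $\varphi_a'^2$ and $(\sum_a\varphi_a')^2$ differ uniformly by at most $\varepsilon$, with probability tending to one.

Since $c\ge1/D$, we have $E(\sum_a\varphi_a')^2\ge D^{-1}\sum_a\mathrm{Var}(\varphi_a')$. The sample mean of $\varphi_a'$ is at most $1/K\le\varepsilon$ in modulus. Therefore

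$$\Big\|\sum_a\varphi_a'\Big\|^2\ge D^{-1}\sum_a\|\varphi_a'\|^2-C\varepsilon.$$

The last two displays give (14) when $\varepsilon$ is small. ∎

### Proof of Lemma 2

Take $\ell=\lceil L/\log(k-1)\rceil$, so that $N\eta^\ell\le1$. Write $T=T_\ell$ and $\kappa=\kappa_\ell$. Choose $k_0$ so large that Lemma 7 applies and that, for large $N$, $\ell\le L$ and $C^\ell\le N^{1/10}$ for each of the finitely many constants $C$ below.

*Products with a long word.* Let $u,w$ be words with $|u|\le|w|=\ell$. Apply (6) repeatedly at the junction of $B_uB_w$. This writes the product as a convex combination of at most $\ell+1$ word matrices.

A term obtained after $i$ cancellations has coefficient at most $\eta^i$ and length $j\ge|u|+\ell-2i-1$. Hence $\eta^i\sqrt{N\eta^j}\le\sqrt k$. The empty word has coefficient at most $\eta^\ell$. By (12),

$$E|r^\top B_uB_wr|\lesssim C^\ell L^{10}. \tag{16}$$

*The residual term.* By (7),

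$$B_aT=-\eta T+(-1)^\ell(B_a+\eta I)\sum_{|w|=\ell,\ a_1\ne a}B_w.$$

Iterate this identity along each word in the left factor of $T^2$. It follows that $T^2-\kappa T$ is a sum of at most $C^\ell$ products of the kind in (16), with coefficients at most one in modulus. Thus $|Tr|^2=\kappa\,r^\top Tr+O_P(N^{1/5})$.

On the event of Lemma 7, (7) and (16) give

$$|(I-Q)Tr|^2\le C^\ell\sum_{|w|=\ell}|B_wr|^2=O_P(N^{1/5}). \tag{17}$$

Since $|QTr|^2=\kappa^2r^\top Qr$ and $\kappa\ge1$, we obtain

$$\kappa\,r^\top Qr=r^\top Tr+O_P(N^{1/5}). \tag{18}$$

*The main effects.* Put $\tilde g=\sum_a(I-P_a)g_a$. Then $Qg=Q\tilde g$. Since $p<4$, (8) gives $|\tilde g|^2=o(\sqrt N)$. Moreover,

$$\kappa\,r^\top Qg=r^\top T\tilde g-((I-Q)Tr)^\top\tilde g.$$

The last term is $o_P(\sqrt N)$ by (17). For the first, use $I-P_a=(I-B_a)/(1+\eta)$ and $B_a(I-B_a)=-\eta(I-B_a)$. These identities express it as a sum of at most $C^\ell$ terms of the form (13), with bounded coefficients. It is therefore also $o_P(\sqrt N)$. Hence $y^\top Qy=r^\top Qr+o_P(\sqrt N)$.

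*Truncation.* We have $k/(k-M)-\kappa\lesssim(M\eta)^\ell\le N^{-9/10}$. The denominator in (2) is $N(k-M)/k+M-1$. So (18) yields $N\hat\tau=r^\top Tr+o_P(\sqrt N)$.

Let $\rho_J$ be the contribution to $r^\top Tr$ of the words with $J<|w|\le\ell$. Summing the second bound in (12) gives the stated bound on $E|\rho_J|$. The first bound replaces each shorter nonempty term by $(-\eta)^{|w|}S_w$. ∎

### Proof of Theorem 2

If $k\to\infty$, take $J=0$ in (3) and apply the ordinary central limit theorem and the delta method. Now let $k$ be fixed.

*A law of large numbers.* For bounded functions $\varphi,\chi$ of $\mathbf x$ and a fixed word $w$,

$$\varphi^\top B_w\chi/N\to E[\varphi\,E_{a_1}\cdots E_{a_j}\chi]\quad\text{in probability}. \tag{19}$$

We use induction on $j$, the case $j=0$ being clear. Split $\chi$ into $E_{a_j}\chi$ and a remainder. For the first part, (9) lets us delete the last factor $B_{a_j}$, and the induction hypothesis applies.

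For the remainder, walks that repeat a point have probability $o(1)$, as do pairs of walks that meet. Two disjoint paths have loose final points, so Lemma 5 shows that the second moment tends to zero. This proves (19). It remains true when only walks without repetitions are counted.

*Moments.* Let $Z=\sum_i\psi(\mathbf x_{(i)},y_{(i)})$, where $E\psi=0$ and all conditional moments of $\psi$ given $\mathbf x$ are bounded. Consider a fixed product of factors $Z/\sqrt N$ and $S_w/\sqrt N$. Expand its expectation according to coincidences among the indices. There are finitely many patterns.

Apply Lemma 5, selecting one loose point in each connected component that has one. After summing over labels, the bound is a product over components. A component made of $m$ factors contributes $O(N^{1-m/2})$. It gains a further factor $O(L^9/N)$ if it has a cycle or a loose point.

Every component with $m=1$ has a loose point. So a pattern survives in the limit only if each component consists of two factors and is a tree without loose points. A path joined to one term of $Z$ always has a loose endpoint. As in Lemma 6, the surviving components are therefore pairs of equal terms of $Z$, or pairs of paths that coincide up to direction.

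Degrees are bounded, so dropping the requirement that different components be disjoint changes the normalized sum by $O(1/N)$. Apply (19) with $\varphi=\chi=E(r^2|\mathbf x)$, together with bounded convergence. The limiting moments are sums over pairings. They are thus the moments of a centered Gaussian vector, which they determine.

In the limit, $Z/\sqrt N$ has variance $E\psi^2$ and is independent of the path sums. The limiting covariance of $S_w/\sqrt N$ and $S_{w'}/\sqrt N$ is

$$\eta^{-|w|}\mu_w\big(1\{w'=w\}+1\{w'\text{ is }w\text{ reversed}\}\big).$$

Consequently, with $V_J=Z+\sum_{1\le|w|\le J}(-\eta)^{|w|}S_w$,

$$V_J/\sqrt N\Rightarrow\mathcal N\Big(0,\ E\psi^2+2\sum_{1\le|w|\le J}\eta^{|w|}\mu_w\Big). \tag{20}$$

Take $\psi=r^2-(1-R^2_{\rm add})(y-Ey)^2$. By Lemma 2,

$$Ns_y^2(R^2_{\rm add}-aCor)=V_J+\rho_J+o_P(\sqrt N).$$

The $\mu_w$ are bounded, so the series $\Omega_k$ converges. Letting $N\to\infty$ and then $J\to\infty$ gives (4). ∎

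### Proof of Theorem 3

Let $\Delta$ denote a difference along one step of the route. Starting points of steps longer than $t$ are more than $t$ apart, since each is unvisited when the earlier ones are left. As $\mathbf x$ is bounded, there are $O(\min(N,t^{-M}))$ such steps. Integration gives

$$\sum|\Delta\mathbf x|^2=O(N^{1-2/M}\log N). \tag{21}$$

Each point belongs to at most two steps. Approximation by Lipschitz functions therefore gives

$$E\sum(\Delta\varphi)^2=o(N)\quad\text{for every }\varphi(\mathbf x)\in L^2. \tag{22}$$

Let $U=\sum e_ie_{i'}$, summed over the steps $(i,i')$. Expanding the correlation and the square gives

$$nCor=1-\frac{\sum(\Delta y)^2}{2Ns_y^2}+O_P\Big(\frac{1+\max_iy_{(i)}^2}N\Big),$$

$$\tfrac12\sum(\Delta y)^2=\sum_ie_i^2-U+\tfrac12\sum(\Delta f)^2+\sum\Delta f\,\Delta e+O(\max_ie_i^2).$$

*(i)* The maxima are $o_P(N)$. So are the terms containing $\Delta f$, by (22) and Cauchy–Schwarz. For bounded, conditionally centered errors, $EU^2=O(N)$. Approximation in $L^2$ gives $U=o_P(N)$ in general. Thus $nCor\to R^2$, and Theorem 1 gives $COI^*\to R^2-R^2_{\rm add}=\theta$. Lemma 3 characterizes $\theta=0$.

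*(ii)* The maxima are now $o_P(\sqrt N)$. By (21), $\sum(\Delta f)^2=o(\sqrt N)$, and $\sum\Delta f\,\Delta e$ is conditionally centered with variance $o(N)$. Take $\psi=r^2-e^2-\theta(y-Ey)^2$ in $V_J$. Lemma 2 gives

$$Ns_y^2(COI^*-\theta)=V_J+U+\rho_J+o_P(\sqrt N).$$

If $k\to\infty$, use $J=0$ in what follows.

Condition on all predictors. Then $U$ is centered, and (22) applied to $\sigma^2$ shows that its conditional variance divided by $N$ tends to $E\sigma^4$.

The conditional covariance of $U$ and $V_J$ involves only paths of length at most $J$ whose endpoints are consecutive on the route. There are $o_P(N)$ such paths. To see this, fix $t>0$. By (21) and continuity of the marginals, all but $o_P(N)$ route steps join points whose ranks differ by at most $tN$ in every predictor. For a $w$-path, choose a predictor $b$ other than the last letter of $w$. Exploring the path does not expose the $b$-rank of its final point. By Lemma 4, this rank is within $tN$ of that of the initial point with probability at most $Ct$. Since $t$ is arbitrary, the conditional covariance is $o_P(N)$.

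Given the predictors, any fixed linear combination of $U$ and $V_J$ is a sum of $O(N)$ variables with bounded fourth moments and a dependency graph of bounded degree. Such sums are uniformly asymptotically normal when their variance is at least a fixed multiple of $N$ (Baldi and Rinott 1989). Chebyshev's inequality covers smaller variances. Hence, for real $s$ and $t$,

$$E\exp\Big(\frac{\mathrm i(sU+tV_J)}{\sqrt N}\Big)=\exp\Big(-\frac{s^2E\sigma^4}2\Big)\,E\exp\Big(\frac{\mathrm itV_J}{\sqrt N}\Big)+o(1).$$

Combine this with (20), and let $J\to\infty$ when $k$ is fixed. This gives (5). ∎
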